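\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\RandomLayer}{\texttt{RandomLayer}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\title{A Time--Sample Tradeoff for Replicable Learning of Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
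We study how many samples an efficient replicable algorithm needs in order to learn parities over an arbitrary distribution on $\F_2^d$. Noivirt, Sorrell and Tsfadia [2026] gave the first such algorithm. For error $\eps$ and replicability parameter $\rho$, it uses $O(d^6\log(1/\rho)/(\eps^2\rho^2))$ samples at constant confidence.

Our main result is a learner that, for any $1\le k\le d$, uses $O(d^3/(k\eps\rho^2)+\log(1/\delta)/\eps)$ samples and runs in time $2^{O(k)}$ times a polynomial. In polynomial time, the leading term becomes $O(d^3/(\eps\rho^2\log d))$. The dependence on $\eps$, $\rho$ and the failure probability $\delta$ is optimal, and at $k=d$ so is the dependence on $d$. For the replicable linear span problem over any field, we reduce the sample size to $4d^3/(\eps\rho^2)$, with running time nearly linear in the number of samples. We prove that this is optimal, up to logarithmic factors, in an oracle model that contains both the earlier span algorithm and ours. Both upper bounds rest on a new stability lemma for the chain of subspaces obtained by repeatedly removing a greedy basis from the sample.
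\end{abstract}

\tableofcontents

\section{Introduction}

A randomized algorithm is replicable if two executions that share their coins, but draw independent samples, are likely to return the same output \cite{ILPS22,GKM21}. The statistical price of this requirement is by now well understood for finite hypothesis classes. Zhang \cite{Zha26} showed that realizable learning of a class of size $2^d$ takes
\begin{equation}\label{eq:opt}
\Theta\left(\frac{d^2}{\eps\rho^2}+\frac{\log(1/\delta)}{\eps}\right)
\end{equation}
samples in the worst case. The learner achieving this bound enumerates the class, and much less is known about learners that must run in polynomial time.

Parities are a basic test case for this question. They are hard to learn from statistical queries \cite{Kea98}, so the usual method of rounding query answers does not apply. Early replicable parity learners were efficient only for restricted distributions \cite{ILPS22,KKVZ24}. Noivirt, Sorrell and Tsfadia \cite{NST26} removed the restriction, with a learner that uses
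\[
m=O\left(\frac{d^6\log(1/\rho)}{\eps^2\rho^2}+\frac{\log(1/\delta)}{\eps}\right)
\]
samples and $O(m^2d^3)$ time. To our knowledge, this has remained the best bound for a polynomial-time learner over arbitrary distributions. Its leading term exceeds that of \eqref{eq:opt} by a factor of $d^4\log(1/\rho)/\eps$. In this work, we reduce that factor to $d/\log d$, and show how to trade the rest of it for running time.

\subsection{Our Results}

Our main result is a family of proper learners indexed by a time parameter $k$. As in \cite{NST26}, accuracy is required on realizable distributions, while replicability holds on all distributions over labeled examples.

\begin{theorem}[Replicable Learning of Parities]\label{thm:intro:parity}
For every integer $1\le k\le d$, there is a $\rho$-replicable algorithm that realizably $(\eps,\delta)$-PAC learns parities over $\F_2^d$ from
\[
m=O\left(\frac{d^3}{k\,\eps\rho^2}+\frac{\log(1/\delta)}{\eps}\right)
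\]
samples in time $2^{O(k)}\poly(m,d)$. In particular, for $d\ge2$ there is a polynomial-time learner that uses $O\big(\frac{d^3}{\eps\rho^2\log d}+\frac{\log(1/\delta)}{\eps}\big)$ samples.
\end{theorem}

The lower bound in \eqref{eq:opt}, which holds for sufficiently small $\eps,\delta,\rho$, applies to parities. Indeed, the hard class in \cite{Zha26} consists of all Boolean functions on $d+1$ points that vanish at one fixed point, and these are the parities restricted to $\{0,e_1,\dots,e_d\}$. Thus Theorem~\ref{thm:intro:parity} is within a factor $O(d/k)$ of optimal, uniformly in the other parameters. Table~\ref{tab} compares it with earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
 & Distribution of examples & Samples & Time\\ \hline
\cite{NST26} & arbitrary & $d^6\log(1/\rho)/(\eps^2\rho^2)$ & polynomial\\
\cite{Zha26} & arbitrary & $d^2/(\eps\rho^2)$ & $2^{O(d)}\poly$\\
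\cite{Zha26} & supported on $\{e_1,\dots,e_d\}$ & $d^3/(k\eps\rho^2)$ & $2^{O(k)}\poly$\\
Theorem~\ref{thm:intro:parity} & arbitrary & $d^3/(k\eps\rho^2)$ & $2^{O(k)}\poly$\\
Theorem~\ref{thm:intro:parity} & arbitrary & $d^3/(\eps\rho^2\log d)$ & polynomial\\ \hline
\end{tabular}
\caption{Replicable parity learners. Constants and an additive $\log(1/\delta)/\eps$ are omitted.}\label{tab}
\end{table}

We also improve the second theorem of \cite{NST26}, which solves the following problem from $O(d^6\log(1/\rho)/(\eps^2\rho^2))$ vectors.

\begin{theorem}[Replicable Linear Span]\label{thm:intro:span}
Over any field $\F$, there is a $\rho$-replicable algorithm that, given $m\ge 4d^3/(\eps\rho^2)$ vectors in $\F^d$, always returns a subspace of their span containing at least $(1-\eps)m$ of them. It performs $O(md^2\log(2d/\rho))$ field operations.
\end{theorem}

This yields a simpler learner for the case $k=1$. With $\eps,\delta,\rho$ fixed, its running time is $\tilde O(d^5)$, compared with the bound $O(d^{15})$ in \cite{NST26}.

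\begin{corollary}\label{cor:fast}
Parities can be $\rho$-replicably $(\eps,\delta)$-PAC learned from $m=O(d^3/(\eps\rho^2)+\log(1/\delta)/\eps)$ samples in time $O(md^2\log(2d/\rho))$.
\end{corollary}

Finally, we show that the exponent $3$ in Theorem~\ref{thm:intro:span} is the right one for \emph{span-oracle algorithms}. These can ask for the rank of any subset of the input, and for a shared random name of its span (Definition~\ref{def:oracle}).

\begin{theorem}[Oracle Lower Bound]\label{thm:intro:lower}
Let $\eps\le1/2$ and $\rho\le1/24$, with $1/\eps,1/\rho\le\poly(d)$. A $\rho$-replicable span-oracle algorithm that asks for $\poly(d)$ names, and covers a $1-\eps$ fraction of every distribution on $\F_2^d$ with probability $2/3$, needs $\Omega(d^3/(\eps\rho^2\log^3d))$ samples.
\end{theorem}

Theorem~\ref{thm:intro:lower} does not apply to unrestricted learners. Whether a polynomial-time parity learner can attain \eqref{eq:opt} remains open.

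\subsection{Paper Structure}

Section~\ref{sec:overview} explains the ideas, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:prelim} collects definitions and tools. The span algorithm is in Section~\ref{sec:span}, the parity learners are in Section~\ref{sec:parity}, and the lower bound is in Section~\ref{sec:lower}. Appendices~\ref{app:span}--\ref{app:lower} contain the remaining proofs.

\section{Technical Overview}\label{sec:overview}

Like \cite{NST26}, we start from the stable partition of Kaplan, Mansour, Moran, Stemmer and Tur \cite{KMMST25}, which repeatedly removes a greedy basis from a sequence $S$ of vectors. The \emph{$t$-th layer} $V_t(S)$ is the span of what is left after $t-1$ removals. We measure the distance between subspaces by
\[
\Delta(U,V)=\dim(U+V)-\dim(U\cap V).
\]
Our key lemma, proven in Appendix~\ref{app:key}, says that two independent samples have nearly the same layers.

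\begin{lemma}\label{lem:key}
Let $S$ be a random sequence of $m$ stochastically independent vectors in $\F^n$, not necessarily identically distributed, and let $S'$ be an independent copy of $S$. For every integer $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\,\Delta\big(V_t(S),V_t(S')\big)\le\frac{2n}{\sqrt T}.
\]
\end{lemma}

The analysis in \cite{NST26} bounds the largest deviation in the number of times a subspace occurs as a layer, and that bound grows as $\sqrt m$. We instead regard the chain $(V_1,\dots,V_T)$ as one point in a space of nonpositive curvature, where an Efron--Stein type inequality still holds. Deleting an input vector moves this point by at most $1$, and only $nT$ of the vectors move it at all. The resulting bound does not depend on $m$.

\paragraph{Replicable Linear Span (Theorem~\ref{thm:intro:span}).}
Take $T\approx4d^2/\rho^2$ and return $V_t(S)$ for a shared random $t\le T$. By Lemma~\ref{lem:key}, two executions disagree with probability at most $\rho$. Fewer than $dT$ input vectors are left uncovered.

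\paragraph{Trading Time for Samples (Theorem~\ref{thm:intro:parity}).}
Now take only $T\approx d^2/k^2$ layers. The layers of independent samples need no longer coincide, but their average distance is $O(k)$. Over $\F_2$, this means that the normalized indicator vectors of their solution spaces have average inner product at least $2^{-O(k)}$. Let $\psi_S$ be the mean of these unit vectors over subsamples of $S$, taken at rate $\gamma\approx dT/(\eps m)$. Then $\|\psi_S\|^2\ge2^{-k}$. Roughly, the learner draws its hypothesis with probability proportional to $\psi_S^2$.

The bound on $\|\psi_S\|$ is used twice. First, an entropy argument shows that the total squared influence of the examples on $\psi_S/\|\psi_S\|$ is $O(\gamma\log(1/\|\psi_S\|))=O(\gamma k)$. Requiring $\gamma k\lesssim\rho^2$ gives the sample bound. Second, $\psi_S$ is well approximated by an average over $O(2^k/\rho^2)$ subsamples. The output distribution is then described by a short list of subspaces, and linear hashing lets two executions draw the same element from it.

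\paragraph{The Lower Bound (Theorem~\ref{thm:intro:lower}).}
We use sparse vectors whose coordinates have a continuum of frequencies. The support of any nonzero span of samples separates many pairs of coordinates with nearly equal frequencies. A small perturbation of the frequencies makes the members of each pair hard to tell apart, so an execution on the perturbed distribution is unlikely to query any nonzero span that the original execution queried. On the other hand, a replicable algorithm with few samples must usually keep its output under such a perturbation.

\section{Related Work}\label{sec:related}

The closest works are \cite{NST26} and \cite{Zha26}. From \cite{NST26} we take the use of the stable partition for replicability, the symmetrization between two samples, and the treatment of a labeled example as a vector in $\F_2^{d+1}$. The optimal finite-class learner of \cite{Zha26} is analyzed through the effect of deleting one example on the square root of its output distribution, and it enforces accuracy by a cutoff on the empirical error. We use both devices, for a different output distribution. Zhang also proves the tradeoff in the third row of Table~\ref{tab}, for the class of all Boolean functions on $d$ points. That learner splits the domain into blocks of $k$ points and labels the blocks separately. For parities over an arbitrary distribution there is no such fixed decomposition. Earlier bounds for finite classes appear in \cite{BGH23,LMPS26,BBEGH26}.

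Several of our tools come from other areas. The geometry behind Lemma~\ref{lem:key} is that of Euclidean buildings. We use the concave scalar product on filtrations, as presented by Cornut \cite{Cor18}, together with Enflo's induction on the cube \cite{Enf69}. We include short proofs of these known facts. Subsampling the equations and choosing a uniform solution, whose probability at most doubles when an equation is added, is the idea of the private parity learner of \cite{KLNRS11}. Approximating a mean of unit vectors by a short average is Maurey's empirical method. Our sampler uses isolation by hashing \cite{VV86}, and hashing was used for correlated sampling in \cite{BGH23}.

Our lower bound is inspired by the connection between replicability and tilings \cite{HIKLY24}, and by the result of Braverman and Minzer \cite{BM21} that permutation-symmetric tilings have nearly linear surface area. The random names follow Shoup's generic model \cite{Sho97}. The perturbation is a Gaussian rotation, in the style of Maurey and Pisier and of \cite{KO12}.

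\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. For a nonzero real vector $g$ we write $\bar g=g/\|g\|$. For $S=(v_1,\dots,v_m)$ and $R\subseteq[m]$, the sequence $S_R$ is obtained by replacing every entry outside $R$ with $0$, and $S^{-i}=S_{[m]\setminus\{i\}}$. A subspace is always returned through its reduced row echelon basis.

\subsection{PAC Learning and Replicability}

\begin{definition}
The parities are the functions $f_w(x)=\ip{w,x}$ for $w\in\F_2^d$. A distribution $\cD$ on $\F_2^d\times\F_2$ is \emph{realizable} if some parity labels its whole support correctly. An algorithm \emph{$(\eps,\delta)$-PAC learns} parities if, on an i.i.d.\ sample from any realizable $\cD$, with probability at least $1-\delta$ it returns a parity $f_w$ with $\Pr_{(x,y)\sim\cD}[f_w(x)\ne y]\le\eps$.
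\end{definition}

\begin{definition}[\cite{ILPS22}]
An algorithm $\cA$ with internal randomness $\omega$ is \emph{$\rho$-replicable} if $\Pr[\cA(S;\omega)\ne\cA(S';\omega)]\le\rho$ for every distribution $\cD$, where $S,S'\sim\cD^m$ and $\omega$ are independent.
\end{definition}

\subsection{Main Tools}

\subsubsection{Inequalities}

We use the Chernoff bound in the form $\Pr[X\le\E X/2]\le e^{-\E X/8}$, for a sum $X$ of independent bits. With a union bound, it shows that if
\begin{equation}\label{eq:gen}
m\ge 8\big(d+\log(1/\delta)\big)/\eps,
\end{equation}
then with probability at least $1-\delta$, every parity with at most $\eps m/2$ errors on the sample has true error at most $\eps$. We also use the elementary bounds
\begin{equation}\label{eq:elem}
\|\bar g-\bar h\|\le\frac{2\|g-h\|}{\|g\|},\qquad
\sum_a|g(a)^2-h(a)^2|\le(\|g\|+\|h\|)\,\|g-h\|.
\end{equation}

Call a symmetric function $q\colon Y\times Y\to[0,\infty)$ with $q(y,y)=0$ \emph{quadrilateral} if
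\begin{equation}\label{eq:quad}
q(a,b)+q(a',b')\le q(a,a')+q(a,b')+q(b,a')+q(b,b')
\end{equation}
for all $a,b,a',b'\in Y$. Squared Euclidean distance is quadrilateral, since the right side exceeds the left by $\|a+b-a'-b'\|^2$.

\begin{lemma}[Resampling, after \cite{Enf69}]\label{lem:resample}
Let $q$ be quadrilateral, let $G\colon(\F^n)^m\to Y$, and let $S,S'$ be as in Lemma~\ref{lem:key}. Then
\[
\E\,q\big(G(S),G(S')\big)\le4\,\E\sum_{i=1}^mq\big(G(S),G(S^{-i})\big).
\]
\end{lemma}

\begin{proof}
Write $\sigma^c$ for the complement of a bit string $\sigma$, and $\sigma^{\oplus i}$ for $\sigma$ with bit $i$ flipped. For every $H\colon\{0,1\}^m\to Y$ and uniform $\sigma$,
\begin{equation}\label{eq:enflo}
\E\,q\big(H(\sigma),H(\sigma^c)\big)\le\sum_i\E\,q\big(H(\sigma),H(\sigma^{\oplus i})\big).
\end{equation}
This is trivial for $m=1$. For the inductive step, apply \eqref{eq:quad} with $(a,b)=(H(\tau0),H(\tau^c1))$ and $(a',b')=(H(\tau1),H(\tau^c0))$, and average over $\tau\in\{0,1\}^{m-1}$. Two terms on the right correspond to edges in direction $m$. The other two correspond to diagonals of the facets $\sigma_m=0$ and $\sigma_m=1$, where the induction hypothesis applies. Dividing by $2$ gives \eqref{eq:enflo}.

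Let $S^\sigma$ take its $i$-th entry from $S$ if $\sigma_i=0$ and from $S'$ otherwise. Apply \eqref{eq:enflo} to $H(\sigma)=G(S^\sigma)$ and average over $S,S'$. The pair $(S^\sigma,S^{\sigma^c})$ is distributed as $(S,S')$. Taking $a'=b'=c$ in \eqref{eq:quad} gives $q(a,b)\le2q(a,c)+2q(b,c)$. Since $S^\sigma$ and $S^{\sigma^{\oplus i}}$ coincide once entry $i$ is zeroed, the $i$-th term on the right is at most $4\,\E\,q(G(S),G(S^{-i}))$.
\end{proof}

\subsubsection{Stable Partition}

Given $S=(v_1,\dots,v_m)\in(\F^n)^m$, start with all indices remaining. In round $t=1,2,\dots$, let $A_t$ consist of the remaining indices $i$ such that $v_i$ is outside the span of the remaining vectors before it. Then remove $A_t$. The vectors indexed by $A_t$ form a basis of the span $V_t(S)$ of all vectors remaining at the start of round $t$. Zero vectors are never selected, and $V_t(S)=\{0\}$ for large $t$. The next lemma is implicit in the proof of \cite[Proposition~2]{KMMST25}.

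\begin{lemma}\label{lem:layers}
The layers have the following properties.
\begin{enumerate}
\item $V_1(S)\supseteq V_2(S)\supseteq\cdots$, and at most $n(t-1)$ entries of $S$ lie outside $V_t(S)$.
\item For each $i$, there is at most one $t$ with $V_t(S^{-i})\ne V_t(S)$. For this $t$, the space $V_t(S^{-i})$ is a hyperplane of $V_t(S)$, and $i\in A_1\cup\dots\cup A_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 holds because each round removes at most $n$ indices. For item 2, note that zeroing an entry has the same effect as deleting its index. Suppose that at the start of round $t$ the remaining indices are $I$ for $S$ and $I\setminus\{j\}$ for $S^{-i}$. This holds initially with $j=i$. The set $A'_t$ selected for $S^{-i}$ contains $A_t\setminus\{j\}$, and $|A'_t|\le|A_t|$. So there are three cases.

If $j\notin A_t$, then $A'_t=A_t$ and the supposition persists with the same $j$. If $j\in A_t$ and $A'_t=(A_t\setminus\{j\})\cup\{j'\}$ for a new index $j'$, then the two layers are equal, and the supposition persists with $j'$. Otherwise $j\in A_t$ and $A'_t=A_t\setminus\{j\}$. Then the layer loses one dimension, and the two processes coincide from the next round on. Only the first case occurs before $i$ is selected.
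\end{proof}

\section{Replicable Linear Span}\label{sec:span}

The only random choice of our span algorithm is the number of bases to remove.

\begin{algorithm}[H]
\caption{$\RandomLayer$}\label{alg:span}
\begin{algorithmic}[1]
\REQUIRE $S\in(\F^d)^m$ and $\rho\in(0,1)$.
\STATE Set $T=\lceil4d^2/\rho^2\rceil$ and draw $t\in[T]$ uniformly.
\RETURN $V_t(S)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:span}]\label{thm:span}
For every $m$, Algorithm~\ref{alg:span} is $\rho$-replicable. On every input, its output is spanned by input vectors and contains all but at most $4d^3/\rho^2$ of them. It can be implemented with $O(md^2\log(2d/\rho))$ field operations.
\end{theorem}

We prove Theorem~\ref{thm:span} in Appendix~\ref{app:span}.

\section{PAC Learning of Parities}\label{sec:parity}

Throughout this section, $n=d+1$ and an example is a vector $v_i=(x_i,y_i)\in\F_2^n$. For $u\in\F_2^n$, let
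\[
\err_S(u)=|\{i:\ip{u,v_i}=1\}|.
\]
For $u=(w,1)$, this is the number of errors of $f_w$ on $S$. The reduction of \cite{NST26} already gives the simpler learner.

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Run $\RandomLayer$ in $\F_2^n$ to obtain $V$. Return $f_w$ for the lexicographically first $w$ with $(w,1)\in V^\perp$, or $\bot$ if there is none. The output is a function of $V$, so it is $\rho$-replicable. If $f_z$ is consistent with $S$, then $(z,1)\in V^\perp$, so a parity is returned. It errs only on examples outside $V$, and there are at most $\eps m/2$ of those once $m\ge8n^3/(\eps\rho^2)$. Accuracy follows when \eqref{eq:gen} also holds.
\end{proof}

We turn to the general learner. Given $k$, set
\[
\eta=\frac{\rho}{25},\qquad T=\left\lceil\frac{n^2}{k^2}\right\rceil,\qquad B=\frac{\eps m}{4},\qquad\gamma=\frac{32nT}{B},
\]
where $m$ is the least integer for which \eqref{eq:gen} holds and
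\begin{equation}\label{eq:gamma}
68\sqrt{\gamma k}\le\eta.
\end{equation}
Let $N$ be the least power of two that is at least $256\cdot2^k/\eta^2$. Let $\ell=n+\lceil\log_2(1/\eta)\rceil$ and $L=\lceil6\log(1/\eta)\rceil$. A \emph{$\gamma$-subset} of $[m]$ contains each index independently with probability $\gamma$.

To a sequence $X\in(\F_2^n)^m$ we associate the nonnegative unit vector $\phi_X\in\R^{[T]\times\F_2^n}$ given by
\[
\phi_X(t,u)=\frac{\one[u\in V_t(X)^\perp]}{\sqrt{T\,|V_t(X)^\perp|}}.
\]
Inaccurate hypotheses are removed by the cutoff
\[
\chi_S(u)=\min\big\{1,\max\{0,\,2-\err_S(u)/B\}\big\}.
\]
If $g$ is a convex combination of the vectors $\phi_{S_R}$, $R\subseteq[m]$, we define weights $P_{S,g}$ on $\F_2^n$ by
\[
P_{S,g}(u)=2\chi_S(u)^2\sum_t\bar g(t,u)^2\quad\text{if }u_n=1,\qquad
P_{S,g}(0)=1-2\sum_t\sum_{u:\,u_n=1}\bar g(t,u)^2,
\]
and $P_{S,g}(u)=0$ for all other $u$. The vector $(w,1)$ stands for the output $f_w$, and $0$ stands for $\bot$. The algorithm never writes out these exponentially long vectors. It stores only bases of the subspaces that define them.

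\begin{algorithm}[H]
\caption{Replicable parity learner with time parameter $k$}\label{alg:parity}
\begin{algorithmic}[1]
\REQUIRE A labeled sample $S\in(\F_2^n)^m$.
\STATE Draw independent $\gamma$-subsets $R_1,\dots,R_N$. Compute $U_{j,t}=V_t(S_{R_j})^\perp$ for $j\in[N]$, $t\in[T]$.
\STATE Let $\hat\psi=\frac1N\sum_j\phi_{S_{R_j}}$ and $\hat P=P_{S,\hat\psi}$.
\FOR{$L$ rounds}
\STATE Draw a uniform affine map $h\colon\F_2^n\to\F_2^{\ell+1}$, and read its values as integers in $[0,2^{\ell+1})$.
\STATE Let $\Lambda_{j,t}=\{u\in U_{j,t}:h(u)<2^{\ell+1}N/|U_{j,t}|\}$. If $\sum_{j,t}|\Lambda_{j,t}|>N^2TL/\eta$, leave the loop.\label{step:abort}
\STATE Let $C=\{u\in\{0\}\cup\bigcup_{j,t}\Lambda_{j,t}:h(u)<\lfloor2^\ell\hat P(u)\rfloor\}$.\label{step:C}
\STATE If $|C|=1$, \textbf{return} the output that its element stands for.
\ENDFOR
\RETURN the lexicographically first parity consistent with $S$, or $\bot$ if there is none.
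\end{algorithmic}
\end{algorithm}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:parity}]\label{thm:parity}
Let $\eps,\delta,\rho\in(0,1)$ and $1\le k\le d$. Algorithm~\ref{alg:parity} uses $m=O(d^3/(k\eps\rho^2)+\log(1/\delta)/\eps)$ samples and has the following guarantees.
\begin{enumerate}
\item \textbf{Replicability:} it is $\rho$-replicable, whether or not the distribution is realizable.
\item \textbf{Accuracy:} it $(\eps,\delta)$-PAC learns parities.
\item \textbf{Running time:} it halts within $2^{O(k)}\poly(m,d)$ steps on every input.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:parity} in Appendix~\ref{app:parity}.

\section{Limits on Span-Oracle Algorithms}\label{sec:lower}

\begin{definition}\label{def:oracle}
Let $\nu$ assign independent uniform labels from $[0,1]$ to the subspaces of $\F_2^d$. A \emph{span-oracle algorithm} accesses its input $(v_1,\dots,v_m)$ and the map $\nu$ only through two kinds of adaptive queries about sets $J\subseteq[m]$. Writing $W_J=\Span\{v_i:i\in J\}$, a \emph{rank query} returns $\dim W_J$ and a \emph{name query} returns $\nu(W_J)$. The algorithm finally selects a set $J$, and its output is $W_J$. For replicability, two executions share both their coins and $\nu$.
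\end{definition}

Computation and rank queries are unlimited. Algorithm~\ref{alg:span} and the span algorithm of \cite{NST26} need only rank queries. Name queries additionally allow correlated sampling from a list of candidate spans. The model does not allow reading the coordinates of a vector, so it does not contain Algorithm~\ref{alg:parity}.

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:lower}]\label{thm:lower}
Let $0<\eps\le1/2$ and $0<\rho\le1/24$. Let $\cA$ be a $\rho$-replicable span-oracle algorithm with $m\ge1$ samples and at most $Q$ name queries. Suppose that for every distribution $\cD$ on $\F_2^d$, its output $V$ satisfies $\Pr_{v\sim\cD}[v\in V]\ge1-\eps$ with probability at least $2/3$. If $K=\lceil8\log(10(Q+1)md)\rceil$ is at most $d/320$, then
\[
m=\Omega\left(\frac{d^3}{\eps\rho^2K^3}\right).
\]
\end{theorem}

We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. To deduce Theorem~\ref{thm:intro:lower}, note that either $m>d^3/(\eps\rho^2)$ or $K=O(\log d)$. In the other direction, Algorithm~\ref{alg:span} has the required replicability and coverage with $Q=0$ and $m=O(d^3/(\eps\rho^2))$. This follows from Theorem~\ref{thm:span}, the Chernoff bound, and a union bound over the at most $2^{d^2}$ subspaces.

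\appendix

\section{Proof of Theorem~\ref{thm:span}}\label{app:span}

\paragraph{Replicability.}
Distinct subspaces have $\Delta\ge1$. By Lemma~\ref{lem:key}, two executions with the same $t$ disagree with probability at most $2d/\sqrt T\le\rho$.

\paragraph{Coverage.}
The output is spanned by the vectors indexed by $A_t$. By Lemma~\ref{lem:layers}, it misses at most $d(T-1)\le4d^3/\rho^2$ entries.

\paragraph{Running time.}
The sets $A_1,\dots,A_t$ can be built in one pass. Put each $v_i$ in the first set whose current span does not contain it, and discard it if there is no such set. The current spans are the layers of the prefix read so far. They are therefore nested, and binary search finds the right set with $O(\log T)$ membership tests. Keeping the spans in reduced row echelon form, each test or insertion costs $O(d^2)$ operations. \qed

\section{Proof of Theorem~\ref{thm:parity}}\label{app:parity}

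Since $k\le n$, we have $T\le2n^2/k^2$. Hence \eqref{eq:gamma} holds once $m$ is a sufficiently large constant times $n^3/(k\eps\rho^2)$, which gives the sample bound. Note also that $\gamma\le1/8$ and $1/B\le\gamma/64$.

Let $\pi$ be the law of a $\gamma$-subset, and define
\[
\psi_S=\E_{R\sim\pi}\,\phi_{S_R},\qquad P_S=P_{S,\psi_S}.
\]
We first prove four claims about these ideal objects. The first three hold for every fixed $S$.

\begin{claim}\label{clm:norm}
$\|\psi_S\|^2\ge2^{-k}$.
\end{claim}

\begin{proof}
For subspaces $V,V'\subseteq\F_2^n$ we have $V^\perp\cap V'^\perp=(V+V')^\perp$, and so
\[
\frac{|V^\perp\cap V'^\perp|}{\sqrt{|V^\perp|\,|V'^\perp|}}=2^{-\dim(V+V')+(\dim V+\dim V')/2}=2^{-\Delta(V,V')/2}.
\]
Let $R,R'\sim\pi$ be independent. For fixed $S$, the entries of $S_R$ are stochastically independent, so Lemma~\ref{lem:key} applies to $S_R$ and $S_{R'}$. With $t$ uniform in $[T]$, Jensen's inequality gives
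\[
\|\psi_S\|^2=\E\ip{\phi_{S_R},\phi_{S_{R'}}}=\E\,2^{-\Delta(V_t(S_R),V_t(S_{R'}))/2}\ge2^{-n/\sqrt T}\ge2^{-k}.\qedhere
\]
\end{proof}

\begin{claim}\label{clm:influence}
$\sum_i\|\bar\psi_S-\bar\psi_{S^{-i}}\|^2\le12\gamma k$.
\end{claim}

\begin{proof}
Write $a=(t,u)$ for a coordinate. We have $\psi_{S^{-i}}(a)=\E[\phi_{S_R}(a)\mid i\notin R]$, which vanishes whenever $\psi_S(a)$ does. So we only consider $a$ with $\psi_S(a)>0$. Define a distribution on subsets, and its marginals, by
\[
\mu_a(R)=\frac{\pi(R)\,\phi_{S_R}(a)}{\psi_S(a)},\qquad p_{a,i}=\Pr_{R\sim\mu_a}[i\in R].
\]
Then $\psi_{S^{-i}}(a)=\psi_S(a)(1-p_{a,i})/(1-\gamma)$, that is,
\begin{equation}\label{eq:diff}
\psi_S(a)-\psi_{S^{-i}}(a)=\psi_S(a)\,\frac{p_{a,i}-\gamma}{1-\gamma}.
\end{equation}

By Lemma~\ref{lem:layers}, for any $X$ the space $V_t(X)^\perp$ has index at most $2$ in $V_t(X^{-i})^\perp$. Thus $\phi_X\le\sqrt2\,\phi_{X^{-i}}$ pointwise. It follows that $p_{a,i}/(1-p_{a,i})\le\sqrt2\gamma/(1-\gamma)$, and hence $p_{a,i}\le\sqrt2\gamma$.

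The binary relative entropy $p\mapsto\KL(p\|\gamma)$ vanishes at $p=\gamma$ together with its derivative. On $(0,\sqrt2\gamma]$, its second derivative $1/(p(1-p))$ is at least $1/(\sqrt2\gamma)$. Therefore
\[
\sum_i(p_{a,i}-\gamma)^2\le2\sqrt2\,\gamma\sum_i\KL(p_{a,i}\|\gamma)\le2\sqrt2\,\gamma\,\KL(\mu_a\|\pi),
\]
where the last step is subadditivity of entropy, using that $\pi$ is a product measure. Since $2\sqrt2/(1-\gamma)^2\le4$, equation \eqref{eq:diff} gives
\begin{equation}\label{eq:KL}
\sum_i\|\psi_S-\psi_{S^{-i}}\|^2\le4\gamma\sum_a\psi_S(a)^2\,\KL(\mu_a\|\pi).
\end{equation}

Let $Z=\|\psi_S\|^2$. The numbers $\pi(R)\phi_{S_R}(a)\psi_S(a)/Z$ form a probability distribution on pairs $(a,R)$. By Jensen's inequality and $\|\phi_{S_R}\|=1$,
\begin{align*}
\sum_a\frac{\psi_S(a)^2}{Z}\KL(\mu_a\|\pi)
&=\sum_{a,R}\frac{\pi(R)\phi_{S_R}(a)\psi_S(a)}{Z}\log\frac{\phi_{S_R}(a)}{\psi_S(a)}\\
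&\le\log\sum_{a,R}\frac{\pi(R)\phi_{S_R}(a)^2}{Z}=\log\frac1Z.
\end{align*}
By Claim~\ref{clm:norm}, this is at most $k\log2$. So the right side of \eqref{eq:KL} is at most $3\gamma kZ$, and the first bound in \eqref{eq:elem} completes the proof.
\end{proof}

\begin{claim}\label{clm:mass}
For every convex combination $g$ of the vectors $\phi_{S_R}$, the weights $P_{S,g}$ are nonnegative and sum to at most $1$. If some parity is consistent with $S$, then $P_{S,g}(0)=0$. Moreover, $\|P_S\|_1\ge0.98$ for every $S$.
\end{claim}

\begin{proof}
Expanding the square shows that the distribution $u\mapsto\sum_t\bar g(t,u)^2$ is a mixture of uniform distributions on subspaces $V_t(S_R)^\perp\cap V_t(S_{R'})^\perp$. In a subspace, the fraction of vectors with $u_n=1$ is $0$ or $1/2$. Hence $P_{S,g}(0)\ge0$. If $f_z$ is consistent with $S$, then all these subspaces contain $(z,1)$, every fraction is $1/2$, and $P_{S,g}(0)=0$. In general, the total weight is
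\begin{equation}\label{eq:total}
1-2\sum_{u:\,u_n=1}\big(1-\chi_S(u)^2\big)\sum_t\bar g(t,u)^2\le1.
\end{equation}

Now take $g=\psi_S$ and any $u$ with $\chi_S(u)<1$, so that $\err_S(u)>B$. If $u\in V_t(S_R)^\perp$ for some $t\le T$, then $\err_{S_R}(u)\le nT$ by Lemma~\ref{lem:layers}. But $\err_{S_R}(u)$ is binomial with mean greater than $\gamma B=32nT$, so this has probability at most $e^{-4n}$. Therefore
\[
\sum_t\psi_S(t,u)^2\le\E_R\sum_t\phi_{S_R}(t,u)^2\le e^{-4n}.
\]
By Claim~\ref{clm:norm}, the double sum in \eqref{eq:total} is at most $2^n2^ke^{-4n}\le(4e^{-4})^n<0.01$, as $n\ge2$.
\end{proof}

Write $\chi_S\bar g$ for the vector with entries $\chi_S(u)\bar g(t,u)$. The second bound in \eqref{eq:elem} gives
\begin{equation}\label{eq:lip}
\|P_{S,g}-P_{S',g'}\|_1\le4\|\chi_S\bar g-\chi_{S'}\bar g'\|+4\|\bar g-\bar g'\|.
\end{equation}

\begin{claim}\label{clm:stable}
For every distribution $\cD$ on $\F_2^n$ and independent $S,S'\sim\cD^m$, we have $\E\|P_S-P_{S'}\|_1\le\eta$.
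\end{claim}

\begin{proof}
Fix $S$ and $u$. The difference $|\chi_S(u)-\chi_{S^{-i}}(u)|$ is at most $1/B$. It is nonzero only if $\ip{u,v_i}=1$ and $\err_S(u)<2B+1$. Its squares therefore sum over $i$ to at most $(2B+1)/B^2\le3/B$. From
\[
\chi_S\bar\psi_S-\chi_{S^{-i}}\bar\psi_{S^{-i}}=(\chi_S-\chi_{S^{-i}})\bar\psi_S+\chi_{S^{-i}}(\bar\psi_S-\bar\psi_{S^{-i}})
\]
and Claim~\ref{clm:influence}, we obtain
\[
\sum_i\|\chi_S\bar\psi_S-\chi_{S^{-i}}\bar\psi_{S^{-i}}\|^2\le6/B+24\gamma k\le25\gamma k.
\]
Lemma~\ref{lem:resample}, for squared Euclidean distance, now gives $\E\|\chi_S\bar\psi_S-\chi_{S'}\bar\psi_{S'}\|^2\le100\gamma k$ and $\E\|\bar\psi_S-\bar\psi_{S'}\|^2\le48\gamma k$. By \eqref{eq:lip} and \eqref{eq:gamma}, $\E\|P_S-P_{S'}\|_1\le68\sqrt{\gamma k}\le\eta$.
\end{proof}

Next, we show that the lists $\Lambda_{j,t}$ are short and contain every nonzero candidate.

\begin{claim}\label{clm:lists}
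In Step~\ref{step:C}, $C=\{u\in\F_2^n:h(u)<\lfloor2^\ell\hat P(u)\rfloor\}$. Each $\Lambda_{j,t}$ is the solution set of an explicit system of linear equations. The probability that the size limit in Step~\ref{step:abort} is exceeded in any of the $L$ rounds is at most $\eta$.
\end{claim}

\begin{proof}
An average of $N$ nonnegative unit vectors has squared norm at least $1/N$. Also, $\hat\psi(t,u)\le\max_j\phi_{S_{R_j}}(t,u)$. Hence, for $u\ne0$,
\[
\hat P(u)\le2N\max_{j,t}\frac{\one[u\in U_{j,t}]}{|U_{j,t}|}.
\]
So every nonzero $u$ with $h(u)<2^\ell\hat P(u)$ lies in some $\Lambda_{j,t}$.

The threshold $2^{\ell+1}N/|U_{j,t}|$ is a power of two and is at least $2$. Thus the condition on $h(u)$ says that some number of its leading bits (possibly none) vanish, which is a linear system in $u$. Each $u$ satisfies it with probability at most $N/|U_{j,t}|$, so $\E\sum_{j,t}|\Lambda_{j,t}|\le N^2T$. Markov's inequality and a union bound over the rounds finish the proof.
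\end{proof}

\paragraph{Replicability.}
Let $\tilde P=2^{-\ell}\lfloor2^\ell\hat P\rfloor$. For fixed $S$, the vector $\hat\psi$ is an average of $N$ independent unit vectors with mean $\psi_S$, so $\E\|\hat\psi-\psi_S\|^2\le1/N$. By \eqref{eq:lip}, \eqref{eq:elem} and Claim~\ref{clm:norm},
\begin{equation}\label{eq:approx}
\E\|\tilde P-P_S\|_1\le2^{n-\ell}+16\sqrt{2^k/N}\le2\eta.
\end{equation}
Consider two executions with shared coins, and mark the objects of the second with primes. By Claim~\ref{clm:stable} and the triangle inequality, $\E\|\tilde P-\tilde P'\|_1\le5\eta$. By Claim~\ref{clm:mass}, \eqref{eq:approx} and Markov's inequality, $\|\tilde P\|_1<1/2$ has probability at most $2\eta/0.48\le5\eta$.

Condition on the two samples and on $R_1,\dots,R_N$, and suppose that $\|\tilde P\|_1\ge1/2$. For now, ignore the size limit. In each round, the events $u\in C$ are pairwise independent and have probabilities $\tilde P(u)/2$, by Claim~\ref{clm:lists}. With $M=\|\tilde P\|_1/2\in[1/4,1/2]$, we get
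\[
\Pr[|C|=1]\ge M-M^2\ge\frac3{16},\qquad\Pr[C\ne C']\le\frac12\|\tilde P-\tilde P'\|_1.
\]
The first execution reaches round $r$ with probability at most $(13/16)^{r-1}$, and this event is independent of the map drawn in round $r$. So the probability that $C\ne C'$ in some round that it reaches is at most $\frac83\|\tilde P-\tilde P'\|_1$. The probability that it completes all $L$ rounds without returning is at most $(13/16)^L\le\eta$. If neither event occurs, the two outputs are equal.

The size limit affects each execution with probability at most $\eta$. Altogether, the outputs differ with probability at most $5\eta+\frac83\cdot5\eta+\eta+2\eta<\rho$.

\paragraph{Accuracy.}
Suppose some parity is consistent with $S$. Then $\hat P(0)=0$ by Claim~\ref{clm:mass}. So any element of $C$ has the form $u=(w,1)$ with $\chi_S(u)>0$, which means $\err_S(u)<\eps m/2$. The last line of the algorithm returns a consistent parity. Thus, for every choice of coins, the output is a parity with at most $\eps m/2$ errors on $S$, and \eqref{eq:gen} gives the PAC guarantee.

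\paragraph{Running time.}
The $NT$ spaces $U_{j,t}$ are found by Gaussian elimination. The quantities $\|\hat\psi\|^2$ and $\hat P(0)$ are computed from the $N^2T$ intersections $U_{j,t}\cap U_{j',t}$. Any other value $\hat P(u)$ needs $NT$ membership tests and one pass over $S$. We may take $\eps$ rational, and then these values lie in $\mathbb Q(\sqrt2)$ and can be computed and compared exactly. By Claim~\ref{clm:lists}, Gaussian elimination gives the size of each $\Lambda_{j,t}$ before it is enumerated, and at most $N^2TL/\eta$ vectors are listed in a round. The total time is $\poly(N,m,d,1/\rho)=2^{O(k)}\poly(m,d)$. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

A \emph{chain} is a sequence $F=(F_1\supseteq F_2\supseteq\cdots)$ of subspaces of $\F^n$ that is eventually $\{0\}$. A basis $b_1,\dots,b_n$ is \emph{adapted} to $F$ if there are integers $f_j\ge0$, called heights, such that $F_t=\Span\{b_j:f_j\ge t\}$ for all $t$. We use the standard fact that any two chains have a common adapted basis (the Bruhat decomposition). Define
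\[
[F,G]=\sum_{s,t\ge1}\dim(F_s\cap G_t),\qquad q(F,G)=[F,F]+[G,G]-2[F,G].
\]
If $F$ and $G$ have heights $f_j$ and $g_j$ in a common adapted basis, then
\begin{equation}\label{eq:heights}
[F,G]=\sum_jf_jg_j,\qquad q(F,G)=\sum_j(f_j-g_j)^2,\qquad\sum_t\Delta(F_t,G_t)=\sum_j|f_j-g_j|.
\end{equation}
Four chains need not have a common adapted basis, so the next claim does not follow from the Euclidean case.

\begin{claim}[cf.\ \cite{Cor18}]\label{clm:quad}
The function $q$ is quadrilateral.
\end{claim}

\begin{proof}
Fix a basis adapted to $F$ and $G$, and let $H$ be the chain with heights $f_j+g_j$ in this basis. Then $[H,H]=[F,F]+2[F,G]+[G,G]$. We first show that
\begin{equation}\label{eq:super}
[H,E]\ge[F,E]+[G,E]\qquad\text{for every chain }E.
\end{equation}
Let $U$ be a subspace of dimension $r$, written in the fixed basis as the row space of an $r\times n$ matrix. The space $F_s\cap U$ consists of the vectors of $U$ that vanish on the coordinates with $f_j<s$. Its dimension is $r$ minus the rank of those columns. So, for every set $I$ of $r$ linearly independent columns,
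\[
\dim(F_s\cap U)\le|\{j\in I:f_j\ge s\}|.
\]
Equality holds for all $s$ when $I$ is chosen greedily in increasing order of $f_j$. Summing over $s$,
\[
\sum_s\dim(F_s\cap U)=\min_I\sum_{j\in I}f_j.
\]
The same formula holds for $G$ and $H$, with the same family of sets $I$. The minimum of a sum is at least the sum of the minima. Taking $U=E_t$ and summing over $t$ proves \eqref{eq:super}.

Now construct $H'$ from two further chains $F',G'$ in the same way. Applying \eqref{eq:super} to $H$ and then to $H'$ gives
\[
[H,H']\ge[F,F']+[F,G']+[G,F']+[G,G'].
\]
Substituting this and the formulas for $[H,H]$ and $[H',H']$ into the definition of $q(H,H')$, we obtain
\[
0\le q(H,H')\le q(F,F')+q(F,G')+q(G,F')+q(G,G')-q(F,G)-q(F',G').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $F(S)$ be the chain $V_1(S),\dots,V_T(S)$, followed by zero spaces. By Lemma~\ref{lem:layers} and \eqref{eq:heights}, $q(F(S),F(S^{-i}))$ is at most $1$, and it is zero unless $i\in A_1\cup\dots\cup A_T$. There are at most $nT$ such indices. Lemma~\ref{lem:resample} and Claim~\ref{clm:quad} give $\E\,q(F(S),F(S'))\le4nT$. By \eqref{eq:heights} and the Cauchy--Schwarz inequality,
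\[
\sum_{t=1}^T\E\,\Delta\big(V_t(S),V_t(S')\big)\le\sqrt{n\,\E\,q(F(S),F(S'))}\le2n\sqrt T.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Define the continuously differentiable function
\[
p(z)=\frac{32K}{d}\big(\max\{0,1-z^2\}\big)^2\le\frac1{10}.
\]
For $\theta\in\R^d$, a draw from $\cD_\theta$ is \emph{active} with probability $2\eps$, and is the zero vector otherwise. An active draw has independent coordinates, with $x_j=1$ with probability $p(\theta_j)$.

Let $\theta,\xi$ be independent standard Gaussian vectors in $\R^d$, and put $\theta(\sigma)=\theta\cos\sigma+\xi\sin\sigma$. Set
\[
b=\frac{80K}{d}\le\frac14,\qquad s=4b,\qquad\Gamma=\sqrt{\frac{2048\,\eps mK}{d}}.
\]
Given $\theta$ and $\xi$, draw $S\sim\cD_\theta^m$ and $S'\sim\cD_{\theta(s)}^m$ independently. Let $\omega$ denote the shared coins together with $\nu$. We bound the probability that $\cA(S;\omega)\ne\cA(S';\omega)$ from both sides.

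\begin{claim}\label{clm:robust}
$\Pr[\cA(S;\omega)\ne\cA(S';\omega)]\le6\rho+16\rho s\Gamma$.
\end{claim}

\begin{proof}
For fixed $\omega$, let $\alpha_V(\vartheta)$ be the probability that $\cA$ returns $V$ on a sample from $\cD_\vartheta$. It is a polynomial in the numbers $p(\vartheta_j)$. Its derivative in a unit direction $a$ is $\E[\one[\cA=V]\cdot X]$, where $x_{ij}$ denotes coordinate $j$ of draw $i$ and
\[
X=\sum_{i\text{ active}}\ \sum_{j:\,|\vartheta_j|<1}a_j\,p'(\vartheta_j)\,\frac{x_{ij}-p(\vartheta_j)}{p(\vartheta_j)(1-p(\vartheta_j))}.
\]
The other coordinates do not contribute, since $p'$ vanishes there. Given the set of active draws, the summands are independent and have mean zero. As $p'^2/(p(1-p))\le1024K/d$ on $(-1,1)$, we get $\E X^2\le\Gamma^2$. Hence $\|\nabla\alpha_V\|\le\Gamma$ everywhere.

Let $\beta(\vartheta)=1-\max_V\alpha_V(\vartheta)\le1-\sum_V\alpha_V(\vartheta)^2$. Replicability gives $\E_\omega\beta(\vartheta)\le\rho$ for every $\vartheta$. Consider
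\[
Y=\int_0^s\sum_V\one\big[\tfrac12<\alpha_V(\theta(\sigma))<\tfrac34\big]\,\big|\ip{\nabla\alpha_V(\theta(\sigma)),\dot\theta(\sigma)}\big|\,d\sigma.
\]
At a given $\sigma$, at most one $V$ contributes. It does so only if $\beta(\theta(\sigma))>1/4$, which has probability at most $4\rho$. The velocity $\dot\theta(\sigma)$ is a standard Gaussian vector independent of $(\theta(\sigma),\omega)$. Therefore $\E Y\le4\rho s\Gamma$.

Except with probability $4\rho+16\rho s\Gamma$, we have $\beta(\theta)\le1/4$ and $Y<1/4$. In that case some $V$ has $\alpha_V(\theta)\ge3/4$, and $\alpha_V$ cannot cross the interval $(1/2,3/4)$ along the path. So $V$ is the unique most likely output at both ends. Finally, each execution differs from its most likely output (with ties broken in a fixed way) with probability at most $\rho$.
\end{proof}

Call $\theta$ \emph{good} if the following two conditions hold.
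\begin{itemize}
\item Each interval $[-1+ib,-1+(i+1)b)\subseteq[-1,2]$, for $i=0,1,\dots$, contains $\theta_j$ for at least $2K$ indices $j$. We call these intervals \emph{bins}.
\item At least $d/4$ indices have $|\theta_j|\le1/2$.
\end{itemize}
The Gaussian density exceeds $1/20$ on $[-1,2]$. So each of the at most $d$ bins has expected count at least $4K$, and fails with probability at most $e^{-K/2}$. Since $\Pr[|\theta_j|\le1/2]>0.38$, Hoeffding's inequality shows that the second condition fails with probability at most $e^{-d/30}\le e^{-K/2}$.

For good $\theta$ we have $\sum_jp(\theta_j)\ge4K$, so an active draw has fewer than $K$ ones with probability at most $e^{-K/2}$. Let $\mathcal G$ be the event that $\theta$ is good and every nonzero entry of $S$ has at least $K$ ones. By the choice of $K$,
\[
\Pr[\text{not }\mathcal G]\le(d+1+m)e^{-K/2}\le1/100.
\]
The \emph{support} of a subspace is the set of coordinates on which it is not identically zero.

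\begin{claim}\label{clm:pairs}
Assume $\mathcal G$, and let $I$ be the support of a nonzero span of entries of $S$. There are $K$ disjoint pairs $(j,j')$ with $j\in I$, $j'\notin I$ and $|\theta_j-\theta_{j'}|\le2b$.
\end{claim}

\begin{proof}
We have $|I|\ge K$, and $|\theta_j|<1$ for all $j\in I$. If every bin has fewer than $K$ members of $I$, then every bin has more than $K$ nonmembers, and any $K$ members can be paired within their own bins. Otherwise, take the rightmost bin with at least $K$ members. It meets $(-1,1)$, so there is a next bin, which has more than $K$ nonmembers. Form the pairs across these two bins.
\end{proof}

\begin{claim}\label{clm:apart}
$\Pr[\mathcal G\text{ and }\cA(S;\omega)=\cA(S';\omega)\ne\{0\}]\le1/100$.
\end{claim}

\begin{proof}
Let each execution also query the name of its output, for a total of at most $Q+1$ names. Obtain $\nu'$ from $\nu$ by redrawing the labels of the nonzero subspaces named by the first execution. On input $S'$, the algorithm behaves identically under $\nu$ and $\nu'$ until it asks for one of these names. So it suffices to bound the probability that $\mathcal G$ holds and the execution on $(S',\nu')$ asks for such a name.

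Condition on $\theta$ and $S$ satisfying $\mathcal G$, on the coins, on $\nu(\{0\})$, and on all answers given to the first execution. The labels that $\nu'$ gives to nonzero subspaces are then independent and uniform, and independent of $S'$. Fix the support $I$ of a nonzero subspace named by the first execution. Fix $r\le Q+1$, and let $I'$ be the support of the $r$-th subspace named on $(S',\nu')$, or $\emptyset$ if there is none. We show that $\Pr[I'=I]\le e^{-K/4}$.

Take the pairs from Claim~\ref{clm:pairs}, and obtain $\theta^*$ from $\theta$ by replacing both coordinates of each pair with their average. Then $\|\theta-\theta^*\|^2\le2Kb^2$. Under our conditioning, the parameter of $S'$ has law $\mathcal N(\theta\cos s,\sin^2s\cdot\mathrm{Id})$. Let $\Pr^*$ denote the same experiment with $\theta^*$ in place of $\theta$ in this law.

Permuting the coordinates of the input vectors, and transporting $\nu'$ by the same permutation, changes no oracle answer. Under $\Pr^*$, the law of $(S',\nu')$ is invariant under swapping any of the $K$ pairs, and hence so is the law of $I'$. These $2^K$ permutations send $I$ to distinct sets. Thus $\Pr^*[I'=I]\le2^{-K}$.

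The likelihood ratio of the two Gaussian laws has second moment $\exp(\|\theta-\theta^*\|^2\cot^2s)$ under $\Pr^*$. This is at most $e^{K/8}$, since $0<\cot s\le1/s=1/(4b)$. By the Cauchy--Schwarz inequality,
\[
\Pr[I'=I]\le\sqrt{2^{-K}e^{K/8}}\le e^{-K/4}.
\]
Equal subspaces have equal supports. A union bound over pairs of queries gives $(Q+1)^2e^{-K/4}\le1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For good $\theta$, a draw from $\cD_\theta$ is nonzero with probability greater than $\eps$. The coverage guarantee then implies that $\cA(S;\omega)=\{0\}$ with probability at most $1/3$. With Claim~\ref{clm:apart}, the two outputs agree with probability at most $1/3+2/100<1/2$. Claim~\ref{clm:robust} now gives $6\rho+16\rho s\Gamma\ge1/2$. Since $\rho\le1/24$, it follows that $\rho s\Gamma\ge1/64$, that is,
\[
\rho^2\left(\frac{320K}{d}\right)^2\frac{2048\,\eps mK}{d}\ge\frac1{64^2}.
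\]
Hence $m=\Omega(d^3/(\eps\rho^2K^3))$.
\end{proof}

\end{document}
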